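\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}

\title{Two-Round Lower Bounds for Parallel Query Processing\\ with Arbitrary Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what $p$ servers can compute in two rounds of the Massively Parallel Communication model, when each server may receive $R$ times its share of the input per round. Messages are arbitrary bit strings in both rounds, local computation is unlimited, and randomness is shared. The input has at least $p^2$ tuples per relation, or $p^2$ vertices, so every server can hear from every other server in one round. In this regime, earlier round lower bounds for joins and connectivity restrict the algorithm or rest on a conjecture.

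We prove unconditional bounds. Computing the chain join of $k\le\frac12\log_2 p$ relations in two rounds requires $R=\Omega(k/\log k)$, even on random matching databases. Labeling the connected components of a forest in two rounds requires $R=\Omega(\log p/\log\log p)$. For $m$-vertex graphs and $p\ge\log^3 m$, distinguishing one cycle from two in two rounds requires $R=\Omega(\log p)$. Hence both graph problems need at least three rounds at linear load. All three bounds survive the addition of any number of broadcast rounds of small total length.
\end{abstract}

\section{Introduction}

A parallel query plan pays for each global shuffle, and for the data that each server receives during a shuffle. One cost can be traded for the other, since replicating the input allows more work to be done between shuffles. The Massively Parallel Communication (MPC) model of Beame, Koutris and Suciu~\cite{BKS13} was designed to determine the limits of this trade. An input of $N$ bits is spread over $p$ servers, and each server receives at most $L$ bits per round. We call $L$ the \emph{load} and $R=pL/N$ the \emph{replication}. The basic case is \emph{linear load}, $R=O(1)$, which is space exponent $0$ in~\cite{BKS13}.

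For one round, \cite{BKS13} determines the optimal load of every connected conjunctive query on matching databases, with no restriction on the messages. For several rounds it shows that the chain query $L_k$ needs $\Omega(\log k)$ rounds, and that connected components need $\Omega(\log p)$ rounds, at any fixed space exponent below $1$. These multi-round bounds apply to \emph{tuple-based} algorithms, which after the first round send only join tuples and route them in a restricted way. The journal version~\cite{BKS16} keeps the restriction. These results leave open the possibility that well-chosen codes compute connected components in two rounds at linear load. In this paper we rule that out.

\paragraph{Lower bounds for several rounds}
Roughgarden, Vassilvitskii and Wang~\cite{RVW18} proved unconditional bounds of about $\log_L N$ rounds by the polynomial method; see also~\cite{CMT20}. Such bounds do not exclude two rounds once $L\ge\sqrt N$. They also showed that a superconstant bound for a problem in $\mathsf{P}$, with polynomially many servers, would separate $\mathsf{P}$ from $\mathsf{NC}^1$. Drucker, Kuhn and Oshman~\cite{DKO14} gave a related barrier for the congested clique. Koutris, Beame and Suciu~\cite{KBS16} proved load bounds for any constant number of rounds with arbitrary messages. These come from instances with very many answers, whereas a chain query on a matching database has an output no larger than its input.

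Other results restrict the algorithm, use a random oracle~\cite{CHS20}, or assume a conjecture. The usual conjecture is that telling one cycle from two takes logarithmically many rounds. Nanongkai and Scquizzato~\cite{NS20} survey the restricted and conditional bounds.

\paragraph{Towards unrestricted lower bounds}
The difficulty appears as soon as $L\ge p$. Each server can then encode its data with a constant-rate error-correcting code and send one symbol to every other server. After this round, changing one tuple changes the states of most servers. A small constant fraction of the servers jointly knows the whole input, although no single server need know any tuple beyond its own. The second round then mixes these states through arbitrary functions. So we cannot follow which tuples a server knows or depends on. Nor can we treat the senders of the second round as independent, as the one-round proof in~\cite{BKS13} treats the senders of the first.

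\paragraph{Our results}
In the three theorems below, $\gamma>0$, $k_0$ and $p_0$ are absolute constants. Algorithms may be randomized and may send arbitrary messages. Probabilities are over both the input and the random bits. Our first result concerns the chain query
\[
L_k(x_0,\dots,x_k)=S_1(x_0,x_1),\dots,S_k(x_{k-1},x_k)
\]
on matching databases, where every $S_j$ is a permutation of $[n]$.

\begin{theorem}\label{th:chain}
Let $k\ge k_0$, $p\ge 4^k$ and $n\ge p^2$. A two-round MPC algorithm with replication at most $\gamma k/\log k$ computes $L_k$ on a uniformly random matching database with probability at most $2^{-n/8^k}$. The same bound holds for the probability that it reports no wrong tuple and at least $n/\sqrt k$ of the $n$ answers.
\end{theorem}

In contrast, a balanced tree of binary joins computes $L_k$ in $\lceil\log k\rceil$ rounds, with replication bounded by an absolute constant.

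The next result also allows a \emph{hint}: a string that is computed from the entire input and given to all servers for free. A hint can hold statistics, samples or splitters. It can also hold the transcript of any number of additional broadcast rounds.

\begin{theorem}\label{th:cc}
Let $p\ge p_0$ and $m\ge p^2$. There is a distribution on $m$-vertex forests of maximum degree $3$ on which every two-round MPC algorithm with replication at most $\gamma\log p/\log\log p$ labels the connected components with probability at most $2^{-m/\sqrt p}$. This holds even with a hint of $m/\sqrt p$ bits.
\end{theorem}

In both theorems any server may produce any part of the output. Our third result is for a decision problem, whose answer is due at a designated server.

\begin{theorem}\label{th:cycle}
Let $p\ge p_0$ and let $m\ge p^2$ be even. There is a distribution on graphs consisting of one $m$-cycle or two $(m/2)$-cycles on which the following algorithms find the number of cycles with probability at most $\frac12+2^{-m/\sqrt p}$:
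\begin{itemize}
\item[(a)] algorithms with one round of replication at most $\gamma\log p$, preceded and followed by any number of broadcasts of total length at most $m/\sqrt p$ bits;
\item[(b)] two-round algorithms with replication at most $\gamma\log p$, provided that $p\ge\log^3m$.
\end{itemize}
\end{theorem}

To our knowledge, these are the first unconditional bounds that exclude two rounds for these problems in the unrestricted model with $L\ge\sqrt N$. They fall short of the tuple-based bounds in two respects. They do not reach a third round. They also exclude at most logarithmic replication, so they say nothing about a positive space exponent. For a fixed $k$, Theorem~\ref{th:chain} bounds the constant in a load of $O(N/p)$, and does not exclude such a load.

The proof divides the servers into $g$ groups, where $g$ is a large multiple of $R$. In the first round each group learns little about some part of the input. We choose $T$ versions of that part which the group cannot tell apart. Doing so for all groups gives a \emph{box} of $T^g$ inputs, on which each group has at most $T^{g-1}$ different states. Therefore everything that a small team of servers receives, over the whole box, can be compressed by a factor of $T$. On the other hand, we show that the answers the team reports over the box cannot be compressed this much. The main work is to prove this whichever answers the team chooses to report, and whatever the first-round messages force the $T$ versions to have in common.

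\paragraph{Related work in communication complexity}
Within a box, the groups behave like number-on-forehead players. Counting a message once for all the inputs that its sender cannot distinguish is the classical method for simultaneous protocols in that model~\cite{NW93,PRS97,BGKL03}. Theorem~\ref{th:cycle} uses the discrepancy method of Babai, Nisan and Szegedy~\cite{BNS92}, who also obtained players by grouping the steps of an oblivious branching program.

The closest earlier setting that we know is that of Hrube\v{s} and Rao~\cite{HR14}, who study circuits with arbitrary gates of large fan-in and connect them to the number-on-forehead model. Their bottom gates read subsets of the input bits. Our servers receive codes that may depend on every bit, so the players appear only after conditioning, and their inputs are then no longer uniform. Number-on-forehead bounds for inputs of deficient entropy have been studied under the name of cylinder intersection extractors~\cite{KMS19,CGG20}. Here we need bounds of this kind for products of permutations, including the case of many outputs whose location the algorithm is free to choose.

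\section{Preliminaries}

Logarithms are to base $2$.

\subsection{Massively Parallel Communication}

There are $p$ servers, called \emph{workers}, with unlimited computational power and private channels. The input has $N$ bits. An adversary places its tuples on the workers, evenly up to a constant factor; at most $3N/p$ bits per worker will suffice. In each round every worker sends to every worker a bit string, possibly empty, that is an arbitrary function of all that the sender has seen. After the last round every worker produces an output.

An execution \emph{respects load $L$} if every worker starts with at most $L$ bits and receives at most $L$ bits in each round. An execution that exceeds the permitted load counts as a failure. When we prove a bound for replication at most $R$, we permit the full load $L=RN/p$. In all our applications $R\ge3$.

In Theorem~\ref{th:cycle}(a), broadcasts are bits that workers write on a public board. The contents of the board determine who writes next, when the one full round takes place, when the algorithm stops, and its answer.

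\subsection{Randomization and Hints}

All servers share random bits that are independent of the input. We bound success probabilities under fixed input distributions. By averaging over the random bits, it is enough to consider deterministic algorithms.

A \emph{hint of $B$ bits} is an arbitrary function of the input and the random bits, with at most $2^B$ values, which every server learns before the first round. Fixing its value gives an algorithm without a hint. Thus a hint multiplies the best success probability by at most $2^B$.

\subsection{Chain Queries and Graph Problems}

A matching database for $L_k$ is a sequence of permutations $\pi_1,\dots,\pi_k$ of $[n]$, with $S_j=\{(x,\pi_j(x)):x\in[n]\}$. It has size $N=\Theta(kn\log n)$, and $L_k$ has exactly $n$ answers on it.

Our graphs have $m$ vertices and at most $m$ edges, and we take $N=2m\lceil\log m\rceil$. To \emph{label the connected components}, the workers must together output a label of $O(\log m)$ bits for every vertex, so that two vertices get the same label exactly when they are connected. The algorithm chooses the labels.

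\subsection{Input Servers and Sources}\label{sec:sources}

Throughout, $g$ is an integer larger than a suitable absolute constant, and
\[
c=4\lceil\log g\rceil .
\]
The input will be generated by independent random variables $I=(X_0,X_1,\dots,X_{2g})$, called \emph{sources}. Sources $1,\dots,2g$ are the \emph{control sources}. We use only one property of the initial placement: the first round has at most $p$ senders, each assigned to a fixed source, and the data of a sender is a function of its source.

In our instances each tuple or edge is determined by one source, and each control source accounts for at most $N/(4g)$ bits. The adversary spreads each control source over $\lfloor p/(4g)\rfloor$ workers, and source $0$ over the remaining workers. This gives the required property, with at most $3N/p$ bits per worker. The property also holds in the input-server model of~\cite{BKS13}, where each relation is held in full by a separate server that acts only in the first round. So Theorem~\ref{th:chain} holds in that model as well.

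\subsection{Input Distribution}

\begin{definition}
A \emph{mixer} is a sequence of $4gc$ independent uniform permutations of $[n]$, arranged in $2gc$ \emph{stages}. A stage applies first a \emph{scrambler}, which belongs to source $0$, and then a \emph{control permutation}, which belongs to a control source. Each control source owns the control permutations of exactly $c$ stages. We denote a mixer and the composition of its permutations by the same letter.
\end{definition}

Our inputs consist of one or two independent mixers, together with further independent uniform data that belongs to source $0$. For the chain query, this is only a way of assigning the relations of a uniformly random matching database to sources.

\subsection{Three Inequalities}

A uniform permutation of $[n]$ takes prescribed values at $D$ prescribed points with probability at most
\begin{equation}\label{eq:perm}
(n-D)!/n!\le(e/n)^D .
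\end{equation}

Next, let $U$ be a function of $r$ independent uniform permutations of $[n]$. Suppose that exchanging two values of any one permutation changes $U$ by at most $\Delta$. Exposing the $rn$ values one at a time and applying Azuma's inequality gives Maurey's bound (see~\cite{McD89}):
\begin{equation}\label{eq:maurey}
\P[U\ge\E U+t]\le\exp\bigl(-t^2/(2rn\Delta^2)\bigr).
\end{equation}

Finally, let $V_1,\dots,V_g$ be independent random variables, and let $f$ be a $\pm1$-valued function of them. Let $\chi_j$ be a $\{0,1\}$-valued function of them that does not depend on $V_j$. The Babai--Nisan--Szegedy inequality~\cite{BNS92,Raz00}, obtained by $g$ applications of Cauchy--Schwarz, states that
\begin{equation}\label{eq:bns}
\Bigl|\E\Bigl[f\prod_{j=1}^g\chi_j\Bigr]\Bigr|^{2^g}\le\E\prod_{\omega\in\{1,2\}^g}f(V_1^{\omega_1},\dots,V_g^{\omega_g}),
\end{equation}
where $V_j^1,V_j^2$ are independent copies of $V_j$.

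\section{The First Communication Step}\label{sec:first}

Fix a deterministic first round. In this section we construct a box of inputs in which each group of workers is blind to one direction. We then show that a mixer is sensitive to every direction. We assume that $p\ge g$ and
\begin{equation}\label{eq:load}
p\le L\le\frac{g^2c\,n\log n}{200\,p}.
\end{equation}
Our inputs have size $N=\Theta(gc\,n\log n)$, so the upper bound says that $R$ is at most a small constant times $g$.

\subsection{Bounding the Knowledge of Each Group}

Encode a string of $b$ bits by a prefix-free codeword of $2b+1$ bits. The \emph{state} of a worker after the first round consists of one codeword for its initial data and one for the message of each sender. If the load is respected, the state has at most $4L+p+1\le6L$ bits.

Partition the workers into $g$ \emph{groups} of size at most $2p/g$. Let $Y_{ij}$ be the concatenation, in a fixed order, of the codewords in the states of group $j$ that come from source $i$. Then $Y_{ij}$ is a function of $X_i$, and $Y_j=(Y_{0j},\dots,Y_{2g,j})$ determines all states in group $j$. Call $Y_{ij}$ \emph{short} if its length is at most
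\[
\lambda=(c\,n\log n)/16 .
\]

\begin{lemma}\label{lem:short}
On every input on which the first round respects the load, there is an injection $\iota:[g]\to[2g]$ such that $Y_{\iota(j),j}$ is short for all $j$.
\end{lemma}

\begin{proof}
By~\eqref{eq:load}, $\sum_i|Y_{ij}|\le12pL/g<g\lambda$. So for each $j$, more than $g$ of the $2g$ control sources have a short $Y_{ij}$. Choose $\iota(1),\dots,\iota(g)$ greedily.
\end{proof}

Now fix any injection $\iota$. The \emph{leak} $\ell_j$ is $Y_{\iota(j),j}$ if that string is short, and a special symbol $\bot$ otherwise. It is a function of $X_{\iota(j)}$ and has at most $2^{\lambda+1}$ values.

\begin{definition}
Let $T\ge2$ and $W=T^g$. A \emph{random box of side $T$} is drawn as follows. Draw an input $I$. For each $j\in[g]$, draw $T$ independent \emph{versions} of $X_{\iota(j)}$ from its distribution conditioned on the value of $\ell_j$ in $I$. For $\omega\in[T]^g$, the \emph{corner} $I_\omega$ is obtained from $I$ by replacing each $X_{\iota(j)}$ by its version number $\omega_j$.
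\end{definition}

All $W$ corners share $X_0$, and $X_0$ is independent of all the control data in the box. If $\ell_j\ne\bot$, then $Y_j(I_\omega)$ does not depend on $\omega_j$. The next lemma is the usual convexity bound for complete partite hypergraphs, which goes back to Erd\H{o}s~\cite{Erd64}.

\begin{lemma}\label{lem:box}
For every set $E$ of inputs, $\P[\text{all corners lie in }E]\ge\P[I\in E]^W$.
\end{lemma}

\begin{proof}
Let $q_j$ be the probability that all $T^j$ inputs lie in $E$ when only $X_{\iota(1)},\dots,X_{\iota(j)}$ are replaced by their versions. In the experiment that defines $q_{j-1}$, condition on $\ell_j$ and on the data of all sources other than $\iota(j)$, including their versions. Let $Q$ be the conditional probability of success. Then $q_{j-1}=\E Q$ and $q_j=\E Q^T\ge q_{j-1}^T$. Since $q_0=\P[I\in E]$, the lemma follows.
\end{proof}

\subsection{Separating the Corners}

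Let $\sigma$ be a mixer in the input, and let $\sigma_\omega$ be its composition at corner $\omega$. A point $x\in[n]$ is \emph{private at $\omega$} if $\sigma_\omega(x)\ne\sigma_{\omega'}(x)$ for all $\omega'\ne\omega$.

A leak can force all versions of a source to agree on a constant fraction of their tuples. For this reason each source owns $\Theta(\log g)$ stages. The scramblers make it unlikely that a path meets a point of agreement in all of them.

\begin{lemma}\label{lem:private}
Let $2\le T\le g^4$ and $n\ge W^4$. With probability at least $1-2^{-n/W^3}$, at every corner all but at most $n/(4g)$ points are private.
\end{lemma}

\begin{proof}
\emph{1. Versions are far apart.} Call two versions of a source \emph{close} if their $c$ permutations in $\sigma$ agree in at least $cn/4$ of the $cn$ positions. By~\eqref{eq:perm}, the values close to a given one make up a fraction at most $\eta=2^{cn}(e/n)^{cn/4}$ of all values of the source. Given a leak value of probability $q$, the versions are independent and uniform on a set of density $q$. So two of them are close with conditional probability at most $\eta/q$. Averaging over the leak, they are close with probability at most
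\[
2^{\lambda+1}\eta\le n^{-cn/8}.
\]
There are at most $gT^2\le g^9$ pairs of versions. Hence, except with probability $2^{-n}$, no pair is close. Fix all the control data so that no pair is close. The scramblers are still independent and uniform.

\emph{2. A given point is usually private.} Fix $\omega$ and $x$, and follow $x$ through the stages at every corner. Suppose that $\sigma_{\omega'}(x)=\sigma_\omega(x)$ for some $\omega'\ne\omega$. Then either the two trajectories coincide after every stage, or they are distinct before some stage and equal after it.

In the first case, choose $j$ with $\omega'_j\ne\omega_j$. In each of the $c$ stages of source $\iota(j)$, the trajectory at $\omega$ enters the control permutation at a point where versions $\omega_j$ and $\omega'_j$ agree. These $c$ entry points are independent and uniform, because each is produced by a fresh scrambler. The densities of the $c$ agreement sets have mean at most $1/4$, so their product is at most $4^{-c}\le g^{-8}$. This event depends on $\omega'$ only through the pair $(j,\omega'_j)$, which has at most $gT\le g^5$ values. So the first case has probability at most $g^{-3}$.

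For the second case, fix $\omega'$ and a stage. Its scrambler maps two distinct points to a uniform pair of distinct points. The control permutations at $\omega$ and $\omega'$ then send these to the same point with probability at most $1/(n-1)$. So the second case has probability at most $2gcW/(n-1)\le g^{-3}$.

\emph{3. Concentration.} Let $U_\omega$ count the points that are not private at $\omega$. We have shown that $\E U_\omega\le2n/g^3\le n/(8g)$. Exchanging two values of one scrambler changes each $\sigma_{\omega'}$ at two points, so it changes $U_\omega$ by at most $2W$. By~\eqref{eq:maurey},
\[
\P[U_\omega>n/(4g)]\le\exp\Bigl(-\frac{n}{1024\,g^3cW^2}\Bigr)\le2^{-4n/W^3},
\]
since $W\ge2^g$ and $g$ is large. The total failure probability is at most $2^{-n}+W2^{-4n/W^3}\le2^{-n/W^3}$.
\end{proof}

\section{Two Communication Steps}

\subsection{A Lower Bound for Two Rounds}

We prove the bound for a problem that asks for much less than the full join. The input is a chain of $8gc+3$ permutations, with composition
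\[
\pi=\beta\circ\sigma'\circ\mu\circ\sigma\circ\alpha .
\]
Here $\sigma$ and $\sigma'$ are mixers, and $\alpha,\mu,\beta$ are uniform permutations that belong to source $0$. Fix a partition of $[n]$ into at most $2\sqrt n$ classes of size at most $2\sqrt n$, and let $\varphi(z)$ be the class of $z$.

An execution \emph{solves} \textsc{Endpoints} if all its outputs are pairs of the form $(x,\varphi(\pi(x)))$, and at least $n/g$ distinct pairs are output.

\begin{theorem}\label{th:main}
Let $g$ be sufficiently large and $W=g^{4g}$. Suppose that $p\ge W^{14}$, $n\ge W^{18}$, and~\eqref{eq:load} holds, and that the data is placed as in Section~\ref{sec:sources}. Then a deterministic two-round algorithm respects load $L$ and solves \textsc{Endpoints} with probability at most $2^{-n/W^{17}}$.
\end{theorem}

We first derive the two consequences stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{th:chain}]
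Take the largest $g$ with $k'=8gc+3\le k$. Then $g=\Theta(k/\log k)$ and $gc=\Theta(k)$, and for large $k$ we have $g\ge\sqrt k$. Also $W\le2^{gc}\le2^{k/8}$, so $p\ge W^{14}$, $n\ge W^{18}$ and $W^{17}\le8^k$. We have $L\ge N/p\ge p$ and $pL=O(\gamma g^2c\,n\log n)$, so~\eqref{eq:load} holds for small $\gamma$.

Assign the relations after the first $k'$ to source $0$, and condition on their values. Replace every output $(x_0,\dots,x_k)$ by $(x_0,\varphi(x_{k'}))$. An execution that reports no wrong tuple and at least $n/\sqrt k$ answers now solves \textsc{Endpoints}. Apply Theorem~\ref{th:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cc}]
Take the largest $g$ with $W^{40}\le p$, so that $g=\Theta(\log p/\log\log p)$. Let $k=8gc+3=O(\log p)$ and $n=\lfloor m/(k+1)\rfloor$. For large $p$ we have $n\ge\sqrt m\ge p$. Hence $N=O(gc\,n\log n)$, and the hypotheses of Theorem~\ref{th:main} hold for small $\gamma$.

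Let $\pi_1,\dots,\pi_k$ be the input of \textsc{Endpoints}. Take vertices $(j,x)$ for $0\le j\le k$ and $x\in[n]$, and join $(j-1,x)$ to $(j,\pi_j(x))$. For every class of $\varphi$, connect the vertices $(k,z)$ with $z$ in that class by a fixed path. Add isolated vertices to reach $m$. This is a forest of maximum degree at most $3$, in which $(0,x)$ lies in the component of the class $\varphi(\pi(x))$.

Extend the hint by the labels that the algorithm gives to the classes. This takes $O(\sqrt n\log m)$ bits. A worker that outputs the label of $(0,x)$ can now output $(x,\varphi(\pi(x)))$ instead, and all other outputs are dropped. Since $W^{17}\le p^{17/40}$, for large $p$ the whole hint has length
\[
m/\sqrt p+O(\sqrt n\log m)\le n/(2W^{17}).
\]
So the success probability is at most $2^{-n/(2W^{17})}\le2^{-m/\sqrt p}$.
\end{proof}

We now prove Theorem~\ref{th:main}. Set
\[
T=g^4,\qquad P=W^{14},\qquad M=\Bigl\lceil\frac{nW}{2gP}\Bigr\rceil ,
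\]
so that $W=T^g$ and $M\le n/W^{13}$. Let $E_0$ be the set of inputs on which the algorithm respects the load and solves \textsc{Endpoints}. There are at most $(2g)^g\le W$ injections in Lemma~\ref{lem:short}. So we can fix one injection $\iota$ and a set $E\subseteq E_0$ on which no leak equals $\bot$, with
\begin{equation}\label{eq:popular}
\P[I\in E]\ge\P[I\in E_0]/W .
\end{equation}
Draw a random box of side $T$, and call it \emph{successful} if all its corners lie in $E$. We will show that this is very unlikely.

\subsubsection{Bounding the Knowledge of a Team}

Partition the workers a second time, into $P$ \emph{teams} of size at most $2p/P$. The \emph{report} of a team on a box is the set of triples $(\omega,x,d)$ such that some member outputs $(x,d)$ on input $I_\omega$.

\begin{lemma}\label{lem:reports}
There is a family $\mathcal F$ of at most $Pn^{M/64}$ sets of triples that contains the report of every team on every successful box.
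\end{lemma}

\begin{proof}
Fix a team. Let $Z_j$ consist of the codewords of all second-round messages from group $j$ to the team, followed by the states of the team's members in group $j$. Then $Z_j$ is a function of $Y_j$, and $Z_1,\dots,Z_g$ determine the team's output. Each member accounts for at most $2L+p\le3L$ bits of messages and $6L$ bits of state. So on every input in $E$,
\[
\sum_j|Z_j|\le18pL/P .
\]
On a successful box, $Z_j(I_\omega)$ does not depend on $\omega_j$. The report is therefore determined by the list of the strings $Z_j(I_\omega)$, over all $j$ and all $\omega$ with $\omega_j=1$. The total length of this list is
\[
\frac1T\sum_\omega\sum_j|Z_j(I_\omega)|\le\frac{18pLW}{PT}\le\frac{18c}{200g^2}\cdot\frac{nW}{P}\log n\le\frac{M\log n}{64}.
\]
Here we used~\eqref{eq:load}, $nW/P\le2gM$, and $g\ge12c$. The list consists of a fixed number of prefix-free codewords, so there are at most $n^{M/64}$ such lists. Sum over the $P$ teams.
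\end{proof}

\subsubsection{Bounding the Overlap of Answers}

The \emph{route} of a pair $(\omega,x)$ is the tuple $(\omega,u,y,y',z)$, where
\[
u=\alpha(x),\qquad y=\sigma_\omega(u),\qquad y'=\mu(y),\qquad z=\sigma'_\omega(y').
\]
We call $u$ its \emph{left end} and $z$ its \emph{right end}. In a given box, a route is determined by $\omega$ and any one of $u,y,y',z$. The route is \emph{clean} if $u$ is private at $\omega$ for $\sigma$, and $y'$ is private at $\omega$ for $\sigma'$.

Each distinct left end in a report reveals something about $\alpha$, and each distinct right end reveals something about $\beta$. A team could keep its left ends few, by reporting the same values of $x$ at all corners. It could also keep its right ends few. The next lemma shows that it cannot do both.

\begin{lemma}\label{lem:spread}
With probability at least $1-2\cdot2^{-M/(2W)}$, every set of $M$ clean routes has at least $M/8$ distinct left ends or at least $M/8$ distinct right ends.
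\end{lemma}

\begin{proof}
Condition on both mixers at all corners; $\mu$ remains uniform. Define two graphs on $[n]$. In $\Gamma$, two distinct points are adjacent if they equal $\sigma_\omega(u)$ and $\sigma_{\omega'}(u)$ for some $u,\omega,\omega'$. In $\Gamma'$, they are adjacent if they equal $(\sigma'_\omega)^{-1}(z)$ and $(\sigma'_{\omega'})^{-1}(z)$ for some $z,\omega,\omega'$. Both graphs have maximum degree at most $W^2$. Call a set \emph{clustered} in a graph if every component of the subgraph that it induces has at least three vertices.

Suppose that $M$ clean routes have fewer than $M/8$ ends on each side. While some left or right end belongs to just one or two remaining routes, delete those routes. Each end is used at most once, so more than $M/2$ routes remain. Every end of a remaining route is shared by at least three of them. Let $A$ be the set of the points $y$ of the remaining routes. Then
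\[
M/(2W)\le|A|\le M .
\]
Three routes with a common left end have different corners. By privacy their points $y$ are distinct, and these points are pairwise adjacent in $\Gamma$. So $A$ is clustered in $\Gamma$. Three routes with a common right end also have different corners. If two of them had the same $y'$, that point would not be private. So their points $y'$ are distinct, and $\mu(A)$ is clustered in $\Gamma'$.

We now count the clustered sets of size $s$ in either graph. Choose a root in each component. There are at most $s/3$ roots, so there are at most $(3en/s)^{s/3}$ possible sets of roots. Given the roots, the set is described by a depth-first traversal of a spanning forest. The traversal is a sequence of at most $2s$ forward and backward moves, with a choice of neighbor for each of at most $s$ forward moves. So the number of clustered sets is at most
\[
(3en/s)^{s/3}\,4^sW^{2s}\le(9W^2)^s(n/s)^{s/3}.
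\]
The permutation $\mu$ maps one given $s$-set onto another with probability $1/\binom ns\le(s/n)^s$. Hence it maps some clustered $s$-set of $\Gamma$ onto a clustered set of $\Gamma'$ with probability at most
\[
\bigl(81W^4(s/n)^{1/3}\bigr)^s .
\]
For $s\le M\le n/W^{13}$ this is at most $2^{-s}$. Sum over $s\ge M/(2W)$.
\end{proof}

A triple $(\omega,x,d)$ is \emph{correct} if $d=\varphi(\pi(x))$ on input $I_\omega$. Its route is that of $(\omega,x)$.

\begin{lemma}\label{lem:guess}
Fix a set $G$ of triples. The probability that all of them are correct, and that their routes have at least $M/8$ distinct left ends or at least $M/8$ distinct right ends, is at most $2n^{-M/32}$.
\end{lemma}

\begin{proof}
Let $D=\lceil M/8\rceil$. Distinct left ends correspond to distinct values of $x$. If $G$ has $D$ triples with distinct $x$, condition on the whole box except $\alpha$. Each of these triples is correct only if $\alpha(x)$ lies in a specified set of size at most $2\sqrt n$. By~\eqref{eq:perm}, all of them are correct with probability at most
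\[
(2e/\sqrt n)^D\le n^{-D/4}\le n^{-M/32}.
\]
For right ends, condition on the whole box except $\beta$. This fixes all routes. If they have $D$ distinct right ends $z$, then correctness confines each of these values $\beta(z)$ to a specified class. The same bound applies.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}}

Suppose that the box is successful, that both mixers satisfy the conclusion of Lemma~\ref{lem:private}, and that the conclusion of Lemma~\ref{lem:spread} holds. At each corner at least $n/g$ values of $x$ are reported, and at most $n/(2g)$ routes are not clean. So the reports together contain triples for at least $nW/(2g)$ clean routes, and the report $G$ of some team accounts for at least $M$ of them. The routes of $G$ therefore have at least $M/8$ distinct ends on one side. All triples of $G$ are correct, and $G\in\mathcal F$ by Lemma~\ref{lem:reports}.

By Lemma~\ref{lem:guess}, $\mathcal F$ contains such a set with probability at most $Pn^{M/64}\cdot2n^{-M/32}$. Thus
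\[
\P[\text{the box is successful}]\le2\cdot2^{-n/W^3}+2\cdot2^{-M/(2W)}+2Pn^{-M/64}.
\]
Each of $n/W^3$, $M/(2W)$ and $(M\log n)/64$ is at least $2n/W^{15}$. Since $n\ge W^{18}$, the right side is at most $6P\,2^{-2n/W^{15}}\le2^{-n/W^{15}}$. Lemma~\ref{lem:box} and~\eqref{eq:popular} now give
\[
\P[I\in E_0]\le W\,2^{-n/W^{16}}\le2^{-n/W^{17}},
\]
which proves the theorem.\qed

\subsection{Extension to One Cycle versus Two Cycles}

A one-bit answer is too short for the compression argument, so we use discrepancy instead. In this subsection boxes have side $T=2$, and $W=2^g$. The input consists of one mixer $\sigma$ and two uniform vectors $a,b\in\{0,1\}^n$ that belong to source $0$. Let
\[
f(I)=(-1)^{\sum_xa(x)\,b(\sigma(x))}.
\]

\begin{theorem}\label{th:parity}
Let $g$ be sufficiently large, $p\ge g$ and $n\ge W^4$. Suppose that~\eqref{eq:load} holds and that the data is placed as in Section~\ref{sec:sources}. A deterministic algorithm with one round and at most $B$ broadcast bits respects load $L$ and outputs $f(I)$ with probability at most $\frac12+2^{B+2g^2-n/W^4}$.
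\end{theorem}

\begin{proof}
Partition the inputs on which the load is respected according to the final contents of the board, and according to which strings $Y_{ij}$ with $i\ge1$ are short. There are at most $2^{B+2g^2}$ parts, and the answer is constant on each. It suffices to prove that every part $C$ satisfies
\begin{equation}\label{eq:disc}
|\E[f\cdot1_C]|\le2^{1-n/W^4}.
\end{equation}
Indeed, the probability that $I\in C$ and the answer is right is at most $\frac12(\P[I\in C]+|\E[f\cdot1_C]|)$, and we can sum over the parts.

Fix a nonempty part $C$. The bits written before the round fix its message functions, and we apply Section~\ref{sec:first} to these functions. Lemma~\ref{lem:short} gives one injection $\iota$ that works on all of $C$.

Membership in $C$ is a conjunction of conditions of two kinds. Each bit written before the round imposes a condition on a single source, and this source differs from $\iota(1)$ or from $\iota(2)$. In addition, each group $j$ imposes a condition on $Y_j$: its workers respect the load, its strings have the given pattern of short lengths, and its workers would write the given later bits. This condition forces $Y_{\iota(j),j}$ to be short, so it depends on $X_{\iota(j)}$ only through $\ell_j$. Consequently $1_C=\prod_j\chi_j$, where each $\chi_j$ is $\{0,1\}$-valued and depends on $X_{\iota(j)}$ only through $\ell_j$.

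Condition on the leaks and on the sources outside the image of $\iota$. The variables $X_{\iota(j)}$ remain independent, so~\eqref{eq:bns} applies. Averaging over the conditioning and using Jensen's inequality, we get
\[
|\E[f\cdot1_C]|^W\le\E\prod_\omega f(I_\omega)=\E\,(-1)^{a^{\mathsf T}Hb}=\E\,2^{-\operatorname{rank}H}.
\]
Here $H$ is the sum over $\mathbb F_2$ of the $W$ matrices with ones at the positions $(x,\sigma_\omega(x))$. It is independent of $a$ and $b$.

If $x$ is private at some corner, then row $x$ of $H$ is nonzero. By Lemma~\ref{lem:private}, except with probability $2^{-n/W^3}$, there are at least $n/2$ nonzero rows. Every column has at most $W$ nonzero entries, and the supports of a basis chosen among the columns cover all nonzero rows. So in this case $\operatorname{rank}H\ge n/(2W)$. Hence $\E\,2^{-\operatorname{rank}H}\le2\cdot2^{-n/W^3}$, which gives~\eqref{eq:disc}.
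\end{proof}

It remains to express $f$ as a number of cycles. Encoding a parity by two tracks that may cross is standard. We also need a way to ignore a crossing whose presence is unknown, without creating extra cycles.

\begin{lemma}\label{lem:graph}
Let $h=2(4gc+1)$, $n\ge3$, and let $m\ge4hn$ be even. From $I$ one can build a graph on $m$ vertices that consists of two $(m/2)$-cycles if $f(I)=1$, and of one $m$-cycle otherwise. Each control source determines $4cn$ of its edges, and source $0$ determines the rest.
\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_r$ be the permutations of the mixer, where $r=4gc$. Take vertices $(d,j,x,s)$ with $d\in\{+,-\}$, $0\le j\le r$, $x\in[n]$ and $s\in\{0,1\}$. Add the edges
\[
\{(d,j-1,x,s),\,(d,j,\pi_j(x),s)\}\qquad\text{and}\qquad\{(+,r,y,s),\,(-,r,y,s\oplus b(y))\}.
\]
For every $x$ and $s$ this gives a \emph{strand}, a path of $h$ vertices from $(+,0,x,s)$ to $(-,0,x,s\oplus b(\sigma(x)))$.

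Give each $x$ another $2h$ \emph{spare} vertices. From these and the two strands of $x$ we form a \emph{segment}, with entries $0,1$ and exits $0,1$.
\begin{itemize}
\item If $a(x)=1$, entry $s$ is $(+,0,x,s)$. Attach a path of $h$ spare vertices to $(-,0,x,s)$, and let its far end be exit $s$.
\item If $a(x)=0$, join $(-,0,x,0)$ to $(-,0,x,1)$. Whatever the value of $b(\sigma(x))$, the two strands now form one path from $(+,0,x,0)$ to $(+,0,x,1)$. These two vertices are entry $0$ and exit $0$. The spare vertices form a second path, whose ends are entry $1$ and exit $1$.
\end{itemize}
In both cases the segment consists of two paths of $2h$ vertices, and the path from entry $s$ leads to exit $s\oplus a(x)b(\sigma(x))$. The new edges, and the names of the entries and exits, depend only on $a$.

Link exit $s$ of each segment to entry $s$ of the next one, cyclically. Subdivide each of the two links from segment $n$ to segment $1$ with $(m-4hn)/2$ further vertices. If $\sum_xa(x)b(\sigma(x))$ is even, each track closes after one pass and has $m/2$ vertices. Otherwise the two tracks form a single cycle.
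\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cycle}]
Let $g=\lfloor(\log p)/10\rfloor$ and $n=\lfloor m/(4h)\rfloor$, and use the graphs of Lemma~\ref{lem:graph}. We have $h=O(\log p\log\log p)$ and $W^4\le p^{2/5}$. For large $p$ it follows that
\[
n\ge\sqrt m\ge p,\qquad n/W^4\ge3m/\sqrt p,\qquad 2g^2\le m/\sqrt p .
\]
Also $N=O(gc\,n\log n)$ and $L\ge N/p\ge p$, so~\eqref{eq:load} holds for small $\gamma$. Theorem~\ref{th:parity} with $B=m/\sqrt p$ proves (a).

For (b), replace the second round by broadcasts. The workers write, in turn, the codewords of their messages to the designated worker, and give up if these exceed $2L+p$ bits. The designated worker then writes the answer. This uses $O(L)=O(m\log m\log p/p)$ bits. When $\log m\le p^{1/3}$ and $p$ is large, this is at most $m/\sqrt p$, so (a) applies.
\end{proof}

\section{Conclusion}

On inputs with at least $p^2$ tuples per relation or vertices, no encoding of the messages allows two rounds of linear load to compute chain joins of $\lfloor\frac12\log p\rfloor$ relations, or connected components, once $p$ is large. The same holds for distinguishing one cycle from two when $p\ge\log^3m$. The proofs use one property of the first round: each group of servers learns little about some source.

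The method stops at two identifiable points. A box has at least $2^g$ corners, and we need this number to be smaller than $p$, which limits the replication to $O(\log p)$. Moreover, after a second full round a group need not be blind to any direction, so the argument does not iterate. Whether two rounds require replication $p^{\Omega(1)}$ for these problems, and whether three rounds suffice at linear load, remain open.

\end{document}
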